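# Multilevel covariance matrices for spatial prediction: the optimal condition number at a given rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel spatial prediction writes a covariance matrix in an orthonormal basis adapted to a binary tree and then scales it by its diagonal. This paper determines how well conditioned the result can be. Consider a Matérn covariance of smoothness $\nu>0$ at $N$ quasi-uniform locations in a cube of fixed dimension $d\ge2$. Allow at most $r$ scaling vectors per cell and $2r$ locations per leaf, with $r$ above a constant. The smallest condition number over all trees, bases and preconditioners with one block per cell is shown to have order
$$\max\Big\{1,\ \big(N^{1/d}/r^{1/(d-1)}\big)^{2\nu+d-1}\Big\}.$$
This order is attained on a kd-tree, with diagonal scaling, by a basis that uses only an upper bound for $\nu$. The same law holds for positive definite HSS and HODLR preconditioners on that tree. Polynomial bases are not optimal. On a grid split through the middle they need rank of order $N$ for a bounded condition number, whereas the optimal rank is of order $N^{1-1/d}$.

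## 1. Introduction

Best Linear Unbiased Prediction (BLUP) from a large spatial data set requires the solution of a dense covariance system. For Matérn models this system becomes more ill-conditioned as observations are added to a fixed domain.

Castrillón-Candás [1], extending [2], addresses this with an orthonormal basis built from a kd-tree and the $p$ polynomials of the trend. The covariance matrix $C$ is replaced by a multilevel matrix $C_W$ that yields the same predictor, and $P_W=\operatorname{diag}(C_W)$ serves as preconditioner. It is shown in [1] that $\kappa(C_W)\le\kappa(C)$ and that $P_W$ is positive definite. The experiments there show much larger gains. This leaves open how large the gain is, and how much more a different tree, basis or scaling could give.

Bases of this type appear in [3] and are also known as samplets [4]. They are applied to universal Kriging in [5]. Bounded condition numbers have been obtained in several settings by other means: rescaled kernels [6], interpolets on grids [7], difference filters [8] and sparse Cholesky factors [9]. For the unpreconditioned kernel matrix, a lower bound valid for arbitrary locations is given in [10].

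Two lines of work are closest to the present one. The first concerns a fixed basis. Discontinuous wavelets lose stability at Sobolev order $1/2$ (see Oswald [11]). Harbrecht and Rosi [7] state the growth rate that they expect when a basis is too rough for the kernel. For regularity $1/2$ it agrees with the rate proved here at fixed rank.

The second concerns a fixed cut. Optimal scaling of two blocks goes back to [12]. Xia and Xin [13] analyze rank structured preconditioners through the singular values of a scaled off-diagonal block, and discrete Laplacians with planar cuts are treated in [14]. Recent experiments with hierarchically semiseparable (HSS) preconditioners for Matérn matrices are reported in [15]. That accurate compression needs ranks proportional to the interface area is a familiar rule in this literature. To my knowledge, the best condition number at a smaller rank has not been determined for Matérn matrices.

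In this paper that optimum is found, up to constants, for quasi-uniform locations in fixed dimension $d\ge2$. The lower bound allows the tree and the basis to depend on the covariance, and the cells may be arbitrary subsets of the locations. Its proof applies an isoperimetric inequality at two scales. The matching basis uses smooth splines at coarse scales and the polynomial basis at fine scales. Its analysis follows the standard method of Jackson and Bernstein inequalities [16].

For the exponential covariance in the plane, the results are as follows.

| Basis and scaling | Condition number |
|---|---|
| Polynomial, fixed degree, no scaling | $\asymp N^{3/2}$ |
| Polynomial, fixed degree $\ge1$, diagonal scaling | $\asymp N$ |
| Polynomial of rank $p$ on a grid, any cell scaling | $\gtrsim N/p$ |
| Best basis of rank $r$ | $\asymp\max\{1,N/r^2\}$ |

Sections 2 and 3 describe the problem and the class of bases. Section 4 gives the lower bounds and Section 5 the optimal basis. Approximation estimates are collected in Appendix A, and the main proofs are in Appendix B.

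## 2. Problem setup

Fix $d\ge2$ and let $\mathbb S\subset\Gamma:=[0,1]^d$ consist of $N$ distinct locations. Let $\phi$ be a Matérn covariance of smoothness $\nu>0$, and put
$$C=(\phi(x-y))_{x,y\in\mathbb S},\qquad s=\nu+d/2>1.$$
Only one property of $\phi$ is used: its spectral density is comparable to $\langle\xi\rangle^{-2s}$, where $\langle\xi\rangle^2=1+|\xi|^2$. The anisotropic models of [1] are therefore included.

Let $1/h$ be a power of two. Two conditions on the locations are considered.

- **(A1)** Every open axis-parallel cube of side $h$ in $\Gamma$ contains a location.
- **(A2)** Distinct locations are at distance at least $\eta h$, for a fixed $\eta>0$.

If both hold, $\mathbb S$ is *quasi-uniform* and $N\asymp h^{-d}$.

Let $\mathcal P_w$ be the polynomials of total degree at most $w$, and let $p=\binom{d+w}{d}$. Suppose that the trend lies in $\mathcal P_w$ and that the rows of $W$ are an orthonormal basis of $(\mathcal P_w|_{\mathbb S})^\perp$. The BLUP from data $Z$ is obtained exactly by solving
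$$C_W\gamma_W=WZ,\qquad C_W:=WCW^{\mathsf T},$$
followed by a least squares fit [1]. The predictor does not depend on which such $W$ is used.

The symbol $\kappa$ denotes the ratio of the largest to the smallest eigenvalue. Define
$$\Phi(r):=\max\big\{1,\ (h\,r^{1/(d-1)})^{-(2s-1)}\big\}.$$
Constants in $\lesssim$ and $\asymp$ may depend on $d,\phi,\eta$ and on parameters declared fixed. They never depend on $N$, $h$ or $r$.

## 3. Multilevel approach

### 3.1. Bases of rank $r$

A *tree* is a finite binary tree of subsets of $\mathbb S$, called cells. The root is $\mathbb S$, and each cell that is not a leaf is the disjoint union of its two children. Write $\mathbb R^B$ for the vectors that vanish outside $B$.

**Definition 1.** A *multilevel basis of rank $r$* is a matrix $W$ with orthonormal rows, together with a tree, such that:

1. Each row is attached to a cell $B$ and belongs to $\mathbb R^B$.
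2. For each $B$, the span $U_B$ of the rows attached to $B$ and its descendants has codimension at most $r$ in $\mathbb R^B$.
3. Each leaf has at most $2r$ locations.

A *cell preconditioner* is a symmetric positive definite block diagonal matrix, with one block for the rows attached to each cell.

The space $\mathbb R^B\ominus U_B$ holds the scaling vectors that $B$ passes to its parent. Condition 3 corresponds to the leaf size in [1]. Without it, one could take a single leaf and the eigenvectors of $C$.

### 3.2. Polynomial basis on a kd-tree

Put $\ell_q=2^{-q/d}$.

**Definition 2.** A complete tree of depth $t$ with $2^t\asymp N$ is *regular* if each cell has a closed axis-parallel box $R_B$ such that:

1. The root box is $\Gamma$, and sibling boxes arise by cutting the parent box in two.
2. $\mathbb S\cap\operatorname{int}R_B\subset B\subset R_B$.
3. For some constant $K$, all sides of the boxes at level $q$ are $\asymp\ell_q$ whenever $\ell_q\ge Kh$.

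Levels with $\ell_q\ge Kh$ are called *resolved*. The constants in this definition are regarded as fixed, and $K$ may be enlarged.

The kd-tree of [1] splits the coordinate of largest variance at its median. Here ties are broken so that sibling sizes differ by at most one. Splitting stops at a common depth at which the leaves are nonempty and have bounded size.

**Lemma 1.** *Under (A1) and (A2), this kd-tree is regular.*

Let $\mathcal V_q$ be the vectors that agree on each cell of level $q$ with a polynomial in $\mathcal P_w$. Put $\mathcal V_{t+1}=\mathbb R^{\mathbb S}$, and let $\Pi_q$ be the orthogonal projection onto $\mathcal V_q$. The *polynomial basis* of [1] attaches to each cell $B$ of level $q$ an orthonormal basis of
$$(\mathcal V_{q+1}\ominus\mathcal V_q)\cap\mathbb R^B.$$
Thus $U_B=\mathbb R^B\ominus\mathcal P_w|_B$. This basis has rank $p$ if the leaves have at most $2p$ locations.

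## 4. Multilevel covariance matrix: lower bounds

### 4.1. Arbitrary bases

Partition $\Gamma$ into $h^{-d}$ *small cubes* of side $h$. For fixed $0<\gamma\le1$, call $A\subset\mathbb S$ *$\gamma$-balanced* if each of $A$ and $A^c=\mathbb S\setminus A$ meets at least $\gamma h^{-d}$ small cubes. No condition is placed on the shape of $A$.

**Theorem 2.** *Assume (A1), and let $A$ be $\gamma$-balanced. Let $G$ be a symmetric positive semidefinite $N\times N$ matrix whose block $G_{A^c,A}$ has rank at most $r$, where $r\ge1$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $GC$. Then, for every integer $0\le b<N/2$,*
$$\lambda_{b+1}\gtrsim\Phi(r+b)\,\lambda_{N-b}.$$

The bound therefore keeps its order after $O(r)$ outlying eigenvalues are removed from each end of the spectrum.

**Theorem 3.** *Assume (A1). For every multilevel basis of rank $r\ge1$, on any tree, and every cell preconditioner $P$,*
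$$\kappa(P^{-1}C_W)\gtrsim\Phi(r).$$

**Remark 1.** These theorems do not need (A2). Independent uniform locations satisfy (A1) with $h\asymp(\log N/N)^{1/d}$, with probability tending to one. Both lower bounds then apply with this $h$, simultaneously for all trees and bases.

### 4.2. Polynomial bases

The next result gives the exact order achieved by the preconditioner of [1].

**Theorem 4.** *Assume (A1) and (A2), with $h$ sufficiently small. Let $W$ be the polynomial basis of fixed degree $w\ge\lfloor\nu\rfloor$ on a regular tree. Then $\kappa(C_W)\asymp N^{2s/d}$, and*
$$\lambda_{\min}(P_W^{-1}C_W)\asymp N^{-(2s-1)/d},$$
$$\lambda_{\max}(P_W^{-1}C_W)\asymp\Lambda:=\begin{cases}1,&w+1>s,\\ \log N,&w+1=s,\\ N^{2(s-w-1)/d},&w+1<s.\end{cases}$$

**Remark 2.** For $w+1>s$, diagonal scaling gains a factor of order $N^{1/d}$. By Theorem 3, no basis of fixed rank does better. For $\lfloor\nu\rfloor\le w<\nu+(d-3)/2$, diagonal scaling is asymptotically worse than no scaling.

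Increasing the degree does not reach the bound of Theorem 3.

**Proposition 5.** *Let $\mathbb S$ be the centers of a uniform partition of $\Gamma$ into $N=n^d$ cubes, with $n$ even. Let $W$ be the polynomial basis of any degree with $p<N$, on a tree whose first cut is $x_1=1/2$. For every cell preconditioner $P$,*
$$\kappa(P^{-1}C_W)\gtrsim(N/p)^{(2s-1)/d},$$
*with a constant depending only on $d$ and $\phi$.*

## 5. Optimal multilevel basis

Fix a regular tree and a degree $w$. Let $S_j$ be the tensor product splines on $\Gamma$ of degree $w+1$ in each variable, with simple knots at the multiples of $2^{-j}$. The basis is built in three steps.

1. Choose a resolved level $q_0$. Write $\ell=\ell_{q_0}$ and $\Pi=\Pi_{q_0}$. Let $j_0$ be the largest integer with $2^{-j_0}\ge K'\ell$, where $K'$ is a large constant independent of $\phi$.

2. Restrict the splines to $\mathbb S$ and form the chain
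$$\mathcal V_0\subset\Pi S_0\subset\dots\subset\Pi S_{j_0}\subset\mathcal V_{q_0}\subset\dots\subset\mathcal V_{t+1}.\tag{1}$$
The spline terms are absent if $j_0<0$. Name these spaces $F_0\subset\dots\subset F_I$, and put $D_i=F_i\ominus F_{i-1}$.

3. For each $i\ge1$, traverse the tree from the leaves to the root. At a cell $B$, extend the vectors already chosen at its descendants to an orthonormal basis of $D_i\cap\mathbb R^B$. Attach the new vectors to $B$.

The resulting rows form an orthonormal basis of $\mathcal V_0^\perp$, so the BLUP is still solved exactly.

**Theorem 6.** *Assume (A1) and (A2), with $h$ sufficiently small, and fix $w$ and a regular tree. There is a constant $r_0$ such that, for every $r\ge r_0$, a suitable $q_0$ gives a multilevel basis of rank $r$ with the following properties.*

1. *The basis does not depend on $\phi$.*
2. *For every Matérn covariance with $\nu+d/2<w+1$,*
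$$\kappa(P_W^{-1}C_W)\lesssim\Phi(r),\qquad P_W=\operatorname{diag}(C_W).$$
3. *Once constructed, $W$ and $W^{\mathsf T}$ can be applied in $O(N+r^2)$ operations if $d\ge3$, and in $O(N+r^2\log r)$ operations if $d=2$.*

A symmetric matrix $M$ has *HSS rank* at most $r$ if $\operatorname{rank}M_{B^c,B}\le r$ for every cell. It has *hierarchically off-diagonal low rank (HODLR) rank* at most $r$ if every block between siblings has rank at most $r$.

**Corollary 7.** *Assume (A1) and (A2), with $h$ sufficiently small and $r$ above a constant. Each of the following has order $\Phi(r)$:*

1. *The infimum of $\kappa(P^{-1}C_W)$ over all trees, bases of rank $r$ and cell preconditioners.*
2. *The infimum of $\kappa(M^{-1}C)$ over positive definite $M$ of HSS rank at most $r$ on a given regular tree.*
3. *The same infimum for HODLR rank at most $r$.*

## 6. Conclusions

For Matérn covariances at quasi-uniform locations in fixed dimension $d\ge2$, the following has been shown.

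i) The method of [1] has optimal order among bases of fixed rank when $w+1>\nu+d/2$.

ii) A bounded condition number is attainable exactly when the rank is at least of order $N^{1-1/d}$. In the plane, the corresponding transform takes $O(N\log N)$ operations.

iii) On a grid split through the middle, polynomial bases need rank of order $N$ for a bounded condition number.

The dependence of the constants on $d$ has not been tracked, so the results do not conflict with the small condition numbers observed in [1] for $d=20$ and $d=25$. No lower bound on iteration counts is claimed. The cost of constructing the basis of Section 5 has not been analyzed.

## Appendix A. Polynomial approximation

For $f\in\mathbb R^{\mathbb S}$ write $|f|$ for the Euclidean norm, and put
$$\|f\|^2=h^d|f|^2,\qquad\|f\|_*^2=f^{\mathsf T}C^{-1}f,\qquad[f]=\min_{\pi\in\mathcal P_w}\|f-\pi\|_*.$$
For a function, these symbols refer to its restriction to $\mathbb S$. Unit vectors are normalized in $|\cdot|$. Four standard facts are used.

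**(F1)** By the minimum norm property of kernel interpolation [17, Chapters 10 and 13],
$$\|f\|_*\asymp\min\{\|u\|_{H^s(\mathbb R^d)}:u|_{\mathbb S}=f\}.$$

**(F2)** Fix $\sigma>d/2$ and a degree $j$. On a cube $Q$ of side $\delta\lesssim1$, the Bramble–Hilbert lemma [18] and the Sobolev embedding give
$$\inf_{\pi\in\mathcal P_j}\|u-\pi\|_{L^\infty(Q)}\lesssim\delta^{\min(\sigma,j+1)-d/2}\|u\|_{H^\sigma(Q)}.$$
Slobodeckij norms are used for fractional $\sigma$. Their squares, summed over cubes of bounded overlap, are $\lesssim\|u\|^2_{H^\sigma(\mathbb R^d)}$.

**(F3)** Fix an integer $m>s$. If $\|u_j\|_{L^2(\Gamma)}+2^{-jm}\|u_j\|_{H^m(\Gamma)}\le a_j$ for finitely many $j\ge0$, then
$$\Big\|\sum_ju_j\Big\|_*^2\lesssim\sum_j2^{2js}a_j^2.$$
To see this, extend each $u_j$ to $\mathbb R^d$, boundedly in both norms. Apply Cauchy–Schwarz to $\sum\hat u_j$ with weights $\omega_j=2^{2js}(1+2^{-2jm}\langle\xi\rangle^{2m})$. Then use $\sum_j\omega_j^{-1}\lesssim\langle\xi\rangle^{-2s}$ and (F1).

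**(F4)** Assume (A1). Let $\pi$ be a polynomial of bounded degree, and let $R\subset\Gamma$ be a box whose sides exceed a sufficiently large multiple of $h$. By Markov's inequality, $|\pi|\ge\frac12\|\pi\|_{L^\infty(R)}$ on a sub-box whose sides are a fixed fraction of those of $R$. Hence
$$\|\pi\|_{L^\infty(R)}\le2\max_{\mathbb S\cap\operatorname{int}R}|\pi|.$$
If (A2) also holds, then
$$h^d\sum_{x\in\mathbb S\cap R}\pi(x)^2\asymp\operatorname{vol}(R)\|\pi\|^2_{L^\infty(R)}\asymp\|\pi\|^2_{L^2(R)},$$
whether or not boundary locations are included.

For the rest of this appendix assume (A1) and (A2), with $h$ small, and fix $w$ and a regular tree. Then
$$\|f\|\lesssim\|f\|_*\lesssim h^{-s}\|f\|,\qquad\|\pi\|_*\lesssim\|\pi\|\quad(\pi\in\mathcal P_w).\tag{2}$$
The first inequality follows from $\operatorname{tr}C\lesssim N$. The second follows from (F3), applied to a sum of disjoint bumps of radius $\eta h/2$. The third follows from (F3) and (F4).

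Enlarge $K$ so that level $t$ is unresolved and so that (F4) applies to resolved boxes and their concentric half-size boxes, for degrees up to $d(w+1)$. There are $O(1)$ unresolved levels, and $\ell_q\asymp h$ at each of them. Distances between vectors and subspaces are measured in $\|\cdot\|$. Put $e_q(f)=\operatorname{dist}(f,\mathcal V_q)$.

**Lemma 8.** *With $\Lambda$ as in Theorem 4,*
$$\sum_{q=0}^t\ell_q^{-2s}e_q(f)^2\lesssim\Lambda\|f\|_*^2.$$
*If $w+1>s$, then also*
$$\sum_{1\le2^j\le1/h}2^{2js}\operatorname{dist}(f,S_j)^2\lesssim\|f\|_*^2.$$

*Proof.* Each cell of level $q$ has $O((\ell_q/h)^d)$ locations and lies in a cube of side $O(\ell_q)$. These cubes have bounded overlap. By (F2), for $\sigma>d/2$,
$$e_q(u)\lesssim\ell_q^{\min(\sigma,w+1)}\|u\|_{H^\sigma(\mathbb R^d)}.\tag{3}$$
Let $u$ be the interpolant of $f$ in (F1). If $w+1\le s$, take $\sigma=s$ and use $\sum_q\ell_q^{2(w+1-s)}\asymp\Lambda$.

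If $w+1>s$, choose $d/2<\sigma_1<s<\sigma_2=w+1$. Split $\hat u$ at $\ell_q\langle\xi\rangle=1$. Apply (3) with $\sigma_2$ to the low frequencies and with $\sigma_1$ to the high frequencies. This gives
$$\ell_q^{-2s}e_q(u)^2\lesssim\int\min_{i=1,2}(\ell_q\langle\xi\rangle)^{2(\sigma_i-s)}\,\langle\xi\rangle^{2s}|\hat u|^2\,d\xi.$$
The minima have a bounded sum over $q$, which proves the first claim.

Tensor product splines have local quasi-interpolants that are uniformly bounded in the maximum norm and reproduce $\mathcal P_w$ [19]. So (F2) also gives (3) for $\operatorname{dist}(u,S_j)$, with $2^{-j}$ in place of $\ell_q$. The same splitting proves the second claim. ∎

**Lemma 9.** *Fix an integer $m>s$ and let $q$ be resolved. For each cell $B$ of level $q$, let $v_B\in W^{m,\infty}(R_B)$ satisfy $|\partial^\alpha v_B|\le a_B\ell_q^{-|\alpha|}$ for $|\alpha|\le m$. If $g=v_B$ on each $B$, then*
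$$\|g\|_*^2\lesssim h^{1-2s}\ell_q^{d-1}\sum_Ba_B^2.$$
*Consequently, for every $q\le t+1$ and $g\in\mathcal V_q$,*
$$\|g\|_*\lesssim(\ell_q/h)^{s-1/2}\,\ell_q^{-s}\|g\|.\tag{4}$$

*Proof.* Take smooth cutoffs $\chi_B$ supported in $\operatorname{int}R_B$, equal to one at distance at least $h$ from $\partial R_B$, with $|\partial^\alpha\chi_B|\lesssim h^{-|\alpha|}$. Put $u=\sum_B\chi_Bv_B$. Each boundary layer has volume $O(h\ell_q^{d-1})$. Hence, for integers $1\le i\le m$,
$$\|u\|_{H^i(\mathbb R^d)}^2\lesssim(\ell_q^{d-2i}+h^{1-2i}\ell_q^{d-1})\sum_Ba_B^2\lesssim h^{1-2i}\ell_q^{d-1}\sum_Ba_B^2.$$
Since $1<s<m$, interpolation and (F1) give the claimed bound for $u$.

On $B$, the vector $g-u$ has $O((\ell_q/h)^{d-1})$ nonzero entries, each $O(a_B)$. By (2), it satisfies the same bound.

For resolved $q$, estimate (4) follows from Markov's inequality and (F4), which allow $\ell_q^d\sum_Ba_B^2\asymp\|g\|^2$. For unresolved $q$, it is (2). ∎

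**Lemma 10.** *Every unit vector $\psi\in\mathcal V_q$, $q\le t+1$, satisfies $\psi^{\mathsf T}C\psi\gtrsim h^{-d}\ell_q^{2s}$. If $w\ge\lfloor\nu\rfloor$, every row $\psi$ of the polynomial basis at level $q$ satisfies $\psi^{\mathsf T}C\psi\asymp h^{-d}\ell_q^{2s}$.*

*Proof.* By Cauchy–Schwarz,
$$\psi^{\mathsf T}C\psi\ge(\psi^{\mathsf T}f)^2/\|f\|_*^2.\tag{5}$$
For unresolved $q$, take $f=\psi$ and use (2).

For resolved $q$, write $\psi=\pi_B$ on each cell and take $f=\sum_B\chi_B\pi_B$. Here $0\le\chi_B\le1$ is supported in $\operatorname{int}R_B$, equals one on the half-size box, and has derivatives $O(\ell_q^{-|\alpha|})$. The maximum norms of $\pi_B$ on the two boxes are comparable. So (F4) gives $\psi^{\mathsf T}f\gtrsim1$, and (F3) gives $\|f\|_*^2\lesssim h^d\ell_q^{-2s}$.

A row at level $q$ lies in $\mathcal V_{q+1}$, so the lower bound applies to it. It annihilates $\mathcal P_w$ and is supported in one cell. Taylor's theorem gives
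$$\Big|\sum_x\psi(x)e^{i\xi\cdot x}\Big|^2\lesssim(\ell_q/h)^d\min\{1,(\ell_q|\xi|)^{2w+2}\}.$$
Integrate against $|\xi|^{-2\nu-d}$. Since $0<\nu<w+1$, the result is $O((\ell_q/h)^d\ell_q^{2\nu})$. ∎

## Appendix B. Proofs

Suppose that the rows of $W$ are an orthonormal basis of $\mathcal V_0^\perp$. Minimizing $\|f'\|_*$ subject to $Wf'=Wf$ gives $[f]^2=(Wf)^{\mathsf T}C_W^{-1}Wf$. The extreme eigenvalues of $P^{-1}C_W$ are therefore the extreme values of
$$\frac{f^{\mathsf T}Gf}{[f]^2},\qquad G=W^{\mathsf T}P^{-1}W,\quad f\notin\mathcal V_0.\tag{6}$$

### Proof of Lemma 1

A box in $\Gamma$ with sides $a_1,\dots,a_d$ contains $O(\prod_i(1+a_i/h))$ locations. If all $a_i\ge h$, its interior contains $\gtrsim\prod_i(a_i/h)$ locations.

Consider a cell whose box has all sides above a large multiple of $h$. Both outer thirds of the box in direction $i$ hold a fixed fraction of its locations. The variance of coordinate $i$ is therefore $\asymp a_i^2$. So the side that is cut has length at least $c\max_ia_i$. Each child holds at least a third of the locations, so it retains at least a fraction $c'$ of that side. Here $c,c'\in(0,1)$ depend only on $d$ and $\eta$. The bound $\beta=1/(cc')$ on the aspect ratio thus passes from parent to child.

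A cell of level $q$ holds $\asymp(\ell_q/h)^d$ locations. Suppose that its aspect ratio is at most $\beta$ and that $\ell_q\ge Kh$, with $K$ large. The upper counting bound forces all sides to be large multiples of $h$. The two counting bounds together then give sides $\asymp\ell_q$. Induction from the root completes the proof. ∎

### Proof of Theorem 2

Two lemmas are needed. The first is a form of the isoperimetric inequality on a grid, proved by the method of canonical paths [20].

**Lemma 11.** *Let $n\ge2$ and $\{1,\dots,n\}^d=E\cup E'$, where $E$ and $E'$ may overlap and each has at least $\theta n^d$ elements. Then at least $\theta^2n^{d-1}/(d2^d)$ blocks of $2\times\dots\times2$ adjacent vertices meet both sets.*

*Proof.* Join each $z\in E$ to each $z'\in E'$ by the grid path that adjusts coordinates $1,\dots,d$ in order. The first vertex of this path in $E'$ is either $z$ or follows a vertex in $E$. In both cases it lies in a block that meets both sets.

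There are at least $\theta^2n^{2d}$ paths. A given vertex lies on at most $dn^{d+1}$ of them, because passing through it while adjusting a given coordinate determines $d-1$ of the $2d$ endpoint coordinates. Each block has $2^d$ vertices, and the claim follows. ∎

The second lemma finds many smooth vectors that become rough when restricted to $A$. Let $1_A$ denote the indicator of $A$.

**Lemma 12.** *Assume (A1), and let $A$ be $\gamma$-balanced. There are constants $c_1,K_0>0$ such that, for every power of two $k$ with $2\le k\le1/(K_0h)$, some subspace $T\subset\mathbb R^{\mathbb S}$ satisfies*
$$\dim T\ge c_1k^{d-1},\qquad\|1_Af\|_*^2\gtrsim(kh)^{1-2s}\|f\|_*^2\quad(f\in T).$$
*Moreover, $\|1_A\|_*^2\gtrsim h^{1-2s}$ if $h\le1/(2K_0)$.*

*Proof.* **Coarse scale.** Divide $\Gamma$ into $k^d$ cubes of side $1/k$. Let $E$ consist of those in which at least a fraction $\gamma/2$ of the small cubes meet $A$. Define $E'$ in the same way from $A^c$. By (A1), these sets cover all $k^d$ cubes. By balance, each has at least $\gamma k^d/2$ elements.

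Lemma 11 gives $\gtrsim k^{d-1}$ cubes of side $2/k$, called *windows*, that contain a member of $E$ and a member of $E'$. Keep a fixed fraction of them so that their concentric open cubes of side $4/k$ are disjoint.

For window $i$, take a smooth $\chi_i$ supported in this larger cube, equal to one on the window, with derivatives $O(k^{|\alpha|})$. Let $T$ be the span of their restrictions to $\mathbb S$. These restrictions are independent, so $\dim T\gtrsim k^{d-1}$. For $f=\sum_ia_i\chi_i$, fact (F3) gives
$$\|f\|_*^2\lesssim k^{2\nu}\sum_ia_i^2.\tag{7}$$

**Fine scale.** In each window, a fraction at least $\gamma2^{-d-1}$ of the small cubes meet $A$, and the same holds for $A^c$. A second application of Lemma 11 gives $\gtrsim(kh)^{1-d}$ cubes of side $2h$ in the window, each containing some $x\in A$ and some $y\in A^c$. Enlarge each to a cube $Q$ of side $K_0h$ inside the window. The cubes $Q$ have bounded overlap.

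For $K_0$ sufficiently large, every polynomial $\pi$ of degree at most $\lceil s\rceil$ satisfies
$$\max_{\mathbb S\cap Q}|1_A-\pi|\ge1/4.\tag{8}$$
Otherwise (F4) gives $\|\pi\|_{L^\infty(Q)}\le5/2$. Markov's inequality then gives $|\pi(x)-\pi(y)|\le c(d,s)/K_0<1/2$. This contradicts $\pi(x)>3/4$ and $\pi(y)<1/4$.

Let $u\in H^s(\mathbb R^d)$ interpolate $1_Af$. If $Q$ lies in window $i$, then $u=a_i1_A$ on $\mathbb S\cap Q$. By (8) and (F2), $|a_i|\lesssim h^\nu\|u\|_{H^s(Q)}$. Squaring, summing over all $Q$ and using (F1) gives
$$\|1_Af\|_*^2\gtrsim h^{-2\nu}(kh)^{1-d}\sum_ia_i^2.\tag{9}$$
Since $2\nu+d-1=2s-1$, estimates (7) and (9) prove the first claim. For $k=2$ the only window is $\Gamma$, and (9) proves the second. ∎

To prove the theorem, let $k\ge2$ be the least power of two with $c_1k^{d-1}>r+2b$. Then $k\asymp(r+b)^{1/(d-1)}$. If $k>1/(K_0h)$, then $\Phi(r+b)\lesssim1$ and the claim follows from $\lambda_{b+1}\ge\lambda_{N-b}$. Otherwise take $T$ from Lemma 12.

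The $\lambda_i$ are the eigenvalues of the form $f^{\mathsf T}Gf$ relative to $\|f\|_*^2$. So there are subspaces $Y_+$ and $Y_-$ of codimension $b$ with
$$f^{\mathsf T}Gf\le\lambda_{b+1}\|f\|_*^2\ \text{ on }Y_+,\qquad f^{\mathsf T}Gf\ge\lambda_{N-b}\|f\|_*^2\ \text{ on }Y_-.$$
The requirements
$$f\in Y_+,\qquad1_Af\in Y_-,\qquad G_{A^c,A}\,f|_A=0$$
impose at most $2b+r$ linear conditions. Some nonzero $f\in T$ satisfies them. The last requirement removes the cross term between $1_Af$ and $1_{A^c}f$. Since $G$ is positive semidefinite,
$$\lambda_{N-b}\|1_Af\|_*^2\le(1_Af)^{\mathsf T}G(1_Af)\le f^{\mathsf T}Gf\le\lambda_{b+1}\|f\|_*^2.$$
Lemma 12 completes the proof. ∎

### Proof of Theorem 3

If $r\ge h^{-d}/3$, then $\Phi(r)\lesssim1$ and there is nothing to prove. Assume $r<h^{-d}/3$, so that $r<N/2$.

Mark one location in each small cube. Starting at the root, move to a child with at least half of the current marks. Stop at the first cell $B$ with at most $2h^{-d}/3$ marks. Such a cell exists because leaves have at most $2r$ locations. It has more than $h^{-d}/3$ marks, so it is $1/3$-balanced.

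Let $G=W^{\mathsf T}P^{-1}W$. If $u\in U_B$, then $Wu$ vanishes outside the rows attached to $B$ and its descendants. The same is true of $P^{-1}Wu$, so $Gu\in U_B$. Thus $G_{B^c,B}$ annihilates $U_B$, and
$$\operatorname{rank}G_{B^c,B}\le r.\tag{10}$$

The nonzero eigenvalues of $GC$ are the eigenvalues of $P^{-1}C_W$, and there are at least $N-r$ of them. Theorem 2 with $b=r$ gives
$$\kappa(P^{-1}C_W)\ge\lambda_{r+1}/\lambda_{N-r}\gtrsim\Phi(2r)\asymp\Phi(r).\qquad∎$$

### Proof of Theorem 4

By (2), the spectrum of $C_W$ lies between constant multiples of $h^{2s-d}$ and $h^{-d}$. By Lemma 10, both orders occur on its diagonal. It suffices to take a row at the root and a row at the last level whose children are resolved. Hence $\kappa(C_W)\asymp h^{-2s}$.

Let $G=W^{\mathsf T}P_W^{-1}W$ and $g_q=(\Pi_{q+1}-\Pi_q)f$. Lemma 10 and the identity $e_q(f)^2=\sum_{i\ge q}\|g_i\|^2$ give
$$f^{\mathsf T}Gf\asymp\sum_{q=0}^t\ell_q^{-2s}\|g_q\|^2\asymp\sum_{q=0}^t\ell_q^{-2s}e_q(f)^2.\tag{11}$$
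The eigenvalues are now estimated through (6).

**Largest eigenvalue.** Adding a polynomial in $\mathcal P_w$ to $f$ does not change (11). So Lemma 8 gives $\lambda_{\max}\lesssim\Lambda$.

Conversely, take $f=x_1^{w+1}$, so that $[f]\lesssim1$. On a resolved box, its distance from $\mathcal P_w$ in the maximum norm is $\gtrsim\ell_q^{w+1}$, by scaling. By (F4), $e_q(f)\gtrsim\ell_q^{w+1}$. Summing (11) over the resolved levels gives $\lambda_{\max}\gtrsim\Lambda$.

**Smallest eigenvalue.** By (4), Cauchy–Schwarz and (11),
$$[f]^2\le\Big(\sum_q\|g_q\|_*\Big)^2\lesssim\Big(\sum_q(\ell_q/h)^{2s-1}\Big)f^{\mathsf T}Gf\lesssim h^{1-2s}f^{\mathsf T}Gf.$$
Thus $\lambda_{\min}\gtrsim h^{2s-1}$.

Conversely, let $f=1_A$, where $A$ is a child of the root. Then $f\in\mathcal V_1$, so $f^{\mathsf T}Gf\lesssim1$. For $\pi\in\mathcal P_w$, estimate (2) gives
$$\|\pi\|_*\lesssim\|f\|+\|f-\pi\|\lesssim1+\|f-\pi\|_*.$$
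Hence $\|f\|_*\lesssim1+[f]$. By regularity, $A$ is $\gamma$-balanced for a fixed $\gamma$. Lemma 12 now gives $[f]^2\gtrsim h^{1-2s}$ for small $h$. So $\lambda_{\min}\lesssim h^{2s-1}$. ∎

### Proof of Proposition 5

Put $k=w+2$. Since $p\asymp k^d$, it suffices to prove $\kappa\gtrsim(n/k)^{2s-1}$. One may assume that $n/k$ exceeds a large constant. Write $x=(x_1,x')$ and $A=\{x\in\mathbb S:x_1<1/2\}$.

Divide $[0,1]^{d-1}$ into $k^{d-1}$ cubes. In each, place a scaled copy $\chi_i$ of a fixed smooth bump that equals one on the half-size cube. Polynomials of degree at most $w$ in $x'$ form a space of dimension at most $(w+1)^{d-1}<k^{d-1}$. So some $g=\sum_ia_i\chi_i$ with $\sum_ia_i^2=1$ is orthogonal to all of them on the $(d-1)$-dimensional grid. Its Euclidean norm on that grid satisfies $|g|^2\asymp(n/k)^{d-1}$.

Let $f(x)=\chi(k(x_1-\tfrac12))g(x')$, where $\chi$ is a fixed bump equal to one on $[-\frac12,\frac12]$. By (F3), $[f]^2\lesssim k^{2\nu}$.

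Both $1_Af$ and $1_{A^c}f$ annihilate $\mathcal P_w$. They therefore lie in $U_A$ and $U_{A^c}$, and are orthogonal with respect to $G=W^{\mathsf T}P^{-1}W$. By (6),
$$\kappa(P^{-1}C_W)\,[f]^2\ge[1_Af]^2.$$

Fix an integer $m>s$ and put $v(x)=c(x_1)g(x')$. Here $c$ takes the values $(-1)^i\binom mi$, $0\le i\le m$, on the last grid layer of $A$ and the next $m$ layers, and is zero elsewhere. Then $v$ annihilates $\mathcal P_w$ and $v^{\mathsf T}(1_Af)=|g|^2$.

Each difference in the $x_1$ direction annihilates $\mathcal P_{m-1}$. Apply (F2) on cubes of side $O(1/n)$ around these differences, and then Cauchy–Schwarz. This gives
$$|v^{\mathsf T}u|\lesssim n^{-\nu}|g|\,\|u\|_{H^s(\mathbb R^d)}.$$
By (F1), $[1_Af]^2\gtrsim n^{2\nu}|g|^2$. Therefore $\kappa\gtrsim(n/k)^{2\nu+d-1}$. No constant in this argument depends on $w$. ∎

### Proof of Theorem 6

Give each space in (1) a scale $\delta_i$, equal to $2^{-j}$ for $\Pi S_j$ and to $\ell_q$ for $\mathcal V_q$. These scales are nonincreasing, and consecutive scales are comparable.

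**Step 1: rank.** By construction,
$$U_B=\bigoplus_{i\ge1}(D_i\cap\mathbb R^B).$$
If $B$ has level $q\ge q_0$, this contains $\mathbb R^B\ominus\mathcal P_w|_B$, so its codimension is at most $p$.

Let $q<q_0$. Put $n_i=\dim(F_i\cap\mathbb R^B)$ and $n_i'=\dim(F_i|_B)$. A vector of $F_i\cap\mathbb R^B$ lies in $D_i$ exactly when it is orthogonal to $F_{i-1}|_B$. Hence
$$\dim(D_i\cap\mathbb R^B)\ge n_i-n_{i-1}'.$$
Let $i_0$ be the last index with $\delta_{i_0}\ge\ell_q$. Summing over $i>i_0$ and using $n_I'=|B|$ gives
$$|B|-\dim U_B\le n_{i_0}'+\sum_{i>i_0}(n_i'-n_i).\tag{12}$$

The projection $\Pi$ acts separately on the cells of level $q_0$, and $B$ is a union of such cells. So $\Pi$ commutes with restriction to $B$. The terms of (12) are bounded as follows.

- The space $F_{i_0}$ is $\mathcal V_0$ or $\Pi S_j$ with $2^{-j}\ge\ell_q$. In the second case only $O(1)$ B-splines meet $R_B$. Thus $n_{i_0}'\lesssim1$.
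- If $F_i=\mathcal V_{q'}$ with $q'\ge q_0$, then $n_i'=n_i$.
- If $F_i=\Pi S_j$ with $2^{-j}<\ell_q$, then $n_i'-n_i$ is at most the number of B-splines that are nonzero somewhere on $B$ and somewhere on $B^c$. Their supports meet $\partial R_B$, so there are $O((2^j\ell_q)^{d-1})$ of them.

Since $d\ge2$, the sum over $j\le j_0$ is geometric. Thus
$$|B|-\dim U_B\lesssim(\ell_q/\ell)^{d-1}\qquad(q<q_0).\tag{13}$$
All codimensions are therefore at most $C_0\ell^{1-d}$, for a constant $C_0$.

Take $r_0$ larger than $C_0$ and the leaf size. Let $q_0$ be the largest resolved level with $C_0\ell_{q_0}^{1-d}\le r$. The basis then has rank $r$, and
$$\ell\asymp\max\{h,r^{-1/(d-1)}\},\qquad(\ell/h)^{2s-1}\asymp\Phi(r).\tag{14}$$

**Step 2: projected splines.** Put $m=w+1$, and let $u\in S_j$ with $0\le j\le j_0$. Then $u\in W^{m,\infty}(\Gamma)$. Polynomial inverse estimates and (F4), applied on each knot cube, give
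$$\|u\|_{H^m(\Gamma)}\lesssim2^{jm}\|u\|_{L^2(\Gamma)},\qquad\|u\|\asymp\|u\|_{L^2(\Gamma)}.\tag{15}$$

For a cell $B$ of level $q_0$, let $\mu_B$ be the largest $L^\infty(R_B)$ norm of a derivative of $u$ of order $m$. Let $\tau_B\in\mathcal P_w$ be the Taylor polynomial of $u$ at the center of $R_B$. Then
$$|\partial^\alpha(u-\tau_B)|\lesssim\mu_B\ell^{m-|\alpha|}\quad\text{on }R_B,\qquad|\alpha|\le m.$$
On $B$, the polynomial $\Pi u-\tau_B$ is the least squares fit of $u-\tau_B$. By (F4) and Markov's inequality, it satisfies the same bounds. So $u-\Pi u$ has the form in Lemma 9, with $a_B\lesssim\mu_B\ell^m$.

Each knot cube $Q$ meets $O((2^j\ell)^{-d})$ boxes. On $Q$, derivatives of order $m$ are $O(2^{jm+jd/2}\|u\|_{L^2(Q)})$. Consequently,
$$\|u-\Pi u\|^2\lesssim\ell^d\sum_Ba_B^2\lesssim(2^j\ell)^{2m}\|u\|^2_{L^2(\Gamma)}.$$
The constants here and in (15) do not depend on $K'\ge1$ or on $\phi$. Since $2^j\ell\le1/K'$, a sufficiently large $K'$ gives
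$$\|\Pi u\|\asymp\|u\|_{L^2(\Gamma)}.\tag{16}$$
This fixes $K'$, and then $C_0$ and $q_0$, without reference to $\phi$. Property 1 follows.

From now on assume $m>s$. Lemma 9 and (16) give
$$\|u-\Pi u\|_*\lesssim(\ell/h)^{s-1/2}(2^j\ell)^{m-s}\,2^{js}\|\Pi u\|.\tag{17}$$

**Step 3: norm comparison.** Write $f=\Pi_0f+\sum_{i\ge1}g_i$ with $g_i\in D_i$, and put
$$\mathcal E(f)=\sum_{i\ge1}\delta_i^{-2s}\|g_i\|^2.$$
The claim is that
$$\mathcal E(f)\lesssim[f]^2\le\|f-\Pi_0f\|_*^2\lesssim(\ell/h)^{2s-1}\mathcal E(f).\tag{18}$$

For the first inequality, use $\|g_i\|\le\operatorname{dist}(f,F_{i-1})$ together with
$$\operatorname{dist}(f,\Pi S_j)\le e_{q_0}(f)+\operatorname{dist}(f,S_j),\qquad\sum_{0\le j\le j_0}2^{2js}\lesssim\ell^{-2s}.$$
Lemma 8 gives $\mathcal E(f)\lesssim\|f\|_*^2$. Since $\mathcal E$ is unchanged by adding an element of $\mathcal P_w$, the norm can be replaced by $[f]$. The second inequality holds by definition.

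For the last inequality, write each spline component as $g_i=\Pi u_j=u_j-(u_j-\Pi u_j)$ with $u_j\in S_j$. By (F3), (15) and (16),
$$\Big\|\sum_ju_j\Big\|_*^2\lesssim\mathcal E(f).$$
By (17) and Cauchy–Schwarz, using $m>s$,
$$\sum_j\|u_j-\Pi u_j\|_*\lesssim(\ell/h)^{s-1/2}\mathcal E(f)^{1/2}.$$
The remaining components lie in the spaces $\mathcal V_q$ with $q\ge q_0$. By (4) and Cauchy–Schwarz, the sum of their norms $\|g_i\|_*$ has the same bound. This proves (18).

**Step 4: the diagonal.** Let $\psi\in D_i$ be a row of $W$. For every $f$,
$$h^d\delta_i^{-2s}(\psi^{\mathsf T}f)^2\le\mathcal E(f)\lesssim\|f\|_*^2.$$
Taking $f=C\psi$ gives $\psi^{\mathsf T}C\psi\lesssim h^{-d}\delta_i^{2s}$.

If $F_i=\mathcal V_q$, Lemma 10 gives the reverse bound. If $F_i=\Pi S_j$, write $\psi=\Pi u$ with $u\in S_j$. Then $\psi^{\mathsf T}u=1$, and (F3), (15) and (16) give $\|u\|_*^2\lesssim2^{2js}h^d$. The reverse bound follows from (5).

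Hence $f^{\mathsf T}W^{\mathsf T}P_W^{-1}Wf\asymp\mathcal E(f)$. Property 2 follows from (6), (14) and (18).

**Step 5: cost.** Put $V_B=\mathbb R^B\ominus U_B$. If $B$ has children $B'$ and $B''$, then $V_{B'}\oplus V_{B''}$ is the orthogonal sum of $V_B$ and the span of the rows attached to $B$. The transform therefore uses one orthogonal matrix per cell. Its order is $\dim V_{B'}+\dim V_{B''}$, or $|B|$ at a leaf. By (13), the total cost is
$$\lesssim N+\sum_{q<q_0}2^q(\ell_q/\ell)^{2d-2}\lesssim N+r^2\sum_{q<q_0}2^{-q(d-2)/d}.$$
Since $q_0\lesssim\log r$, property 3 follows. ∎

### Proof of Corollary 7

Take $w=\lfloor s\rfloor$. Part 1 follows from Lemma 1 and Theorems 3 and 6.

For the lower bounds in parts 2 and 3, let $A$ be a child of the root. It is balanced by regularity. The inverse $G=M^{-1}$ satisfies
$$G_{A^c,A}=-(M_{A^c,A^c})^{-1}M_{A^c,A}\,G_{A,A}.\tag{19}$$
So $G_{A^c,A}$ and $M_{A^c,A}$ have the same rank. Apply Theorem 2 with $b=0$.

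For the upper bounds, use the basis of Theorem 6 and set
$$M^{-1}=W^{\mathsf T}P_W^{-1}W+h^d\Pi_0.$$
Then $f^{\mathsf T}M^{-1}f\asymp\mathcal E(f)+\|\Pi_0f\|^2$. Estimates (2), (14) and (18) give $\kappa(M^{-1}C)\lesssim\Phi(r)$.

Since $\Pi_0$ annihilates every $U_B$, the argument for (10) applies to $M^{-1}$ at every cell. By (19), applied at that cell, $M$ has HSS rank at most $r$. Blocks between siblings are submatrices of the blocks $M_{B^c,B}$, so its HODLR rank is also at most $r$. ∎
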